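\documentclass[12pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{The Kautz--Singleton design remains order-optimal under almost logarithmically many errors when $d^{2+\varepsilon}\le N\le d^{O(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-adaptive group testing, up to $d$ defective items among $N$ must be found with tests that are fixed in advance. When $N$ is polynomial in $d$, the nonrandom design of Kautz and Singleton finds them exactly with $O(d^2)$ tests. The known lower bound for designs that may report fewer than $\ell$ false positives is only $\Omega(d^2/\ell)$ in this range, which leaves open whether tolerating a few errors saves tests. We show that it saves at most a constant factor. For every $\varepsilon>0$, all sufficiently large $d$, $N\ge d^{2+\varepsilon}$ and $\ell\le \ln d/(\ln\ln d)^5$, every $(d,\ell)$-list-disjunct matrix has at least $cd^2$ rows, where $c>0$ is an absolute constant. This is tight for $N\le d^{O(1)}$. The range of $\ell$ is optimal up to the factor $(\ln\ln d)^5$, because random designs then use $o(d^2)$ tests once $\ell/\ln d\to\infty$. For large $d$, all $N\ge d^3$ and $\ell\le(\ln d)^{0.3}$, we also prove the bound $cd^2\ln N/\ln d$. It improves the known bound by a factor of order $\ell$ and has the same order as the best known bound for exact identification.
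\end{abstract}

\section{Introduction}

Group testing was introduced by Dorfman~\cite{dorfman} to screen a large population with few blood tests. A test is applied to a subset of $N$ items and is positive exactly when the subset contains a defective item. In \textit{non-adaptive group testing}, all $t$ tests are chosen beforehand and form a binary $t\times N$ measurement matrix. We consider the worst-case setting, where one matrix must work for every set of at most $d$ defective items.

Kautz and Singleton~\cite{ks} built such matrices from Reed--Solomon codes. Bui, Kuribayashi, Kojima, Haghvirdinezhad and Echizen~\cite{bui} tuned this construction with the Lambert $W$ function, gave it an efficient decoder based on list recovery, and asked whether still fewer tests suffice. For $N$ polynomial in $d$, the design has $O(d^2)$ tests, a factor $\log d$ fewer than a random design. For exact identification, $\Omega(d^2\log N/\log d)$ tests are necessary when $N\ge d^{2+\varepsilon}$~\cite{dr82,ruszinko,furedi}.

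The usual way around this bound is to accept a short list of false positives. The resulting objects are called list-decoding superimposed codes~\cite{dr83} or list-disjunct matrices~\cite{inr}, and they are closely related to selectors~\cite{dgv}. They underlie two-stage testing and many fast decoders~\cite{inr,cheraghchi,cn}. If fewer than $\ell\le d$ false positives are allowed, random designs need $O(d^2\log N/\ell)$ tests~\cite{dgv,cv}. The known lower bound is $\Omega(d^2\log N/(\ell\log d))$ for $N\ge d^{2+\varepsilon}$~\cite{dr83,dgv,dvps}.

Both bounds fall like $1/\ell$. One may therefore hope that the two savings can be combined: a factor $\log d$ from algebra and a factor $\ell$ from the list. Nothing in the earlier bounds excludes a design with $O(d^2/\ell)$ tests for polynomially many items.

\subsection{Contributions}

\textbf{Overview:} We prove that the two savings cannot be combined for short lists. There are two results, both for arbitrary binary matrices and sufficiently large $d$. First, if $N\ge d^{2+\varepsilon}$ and $\ell\le\ln d/(\ln\ln d)^5$, then $\Omega(d^2)$ tests are necessary (Theorem~\ref{thm:poly}). Thus, for $d^{2+\varepsilon}\le N\le d^{O(1)}$, the optimal number of tests stays at $\Theta(d^2)$ almost up to the list size at which random designs overtake the Kautz--Singleton design. Second, if $N\ge d^3$ and $\ell\le(\ln d)^{0.3}$, then $\Omega(d^2\log N/\log d)$ tests are necessary (Theorem~\ref{thm:all}).

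Earlier proofs cover $\ell$ target columns one after another, which costs $\ell$ times as much as covering one. We cover them together at essentially the cost of one, so a typical covering column has to serve a constant fraction of the targets. This raises two difficulties. The covering columns must reach all but a $1/\ell$ fraction of the targets' entries at the right rate. They must also do so without the factor $\log\ell$ that independent sampling would lose.

\textbf{Comparison:} Table~\ref{tbl} lists the bounds. Recent work on the Erd\H{o}s--Frankl--F\"uredi conjecture~\cite{hl,hz} concerns the case $\ell=1$ and does not address the dependence on $\ell$.

Several ingredients of our proofs are borrowed. Removing heavy columns and counting rare subsets come from~\cite{eff,ruszinko,furedi}. The choice of a stable distribution is a variational form of the pinning method~\cite{montanari,rt} and is related to~\cite{eldan}. Lemma~\ref{lem:round} plays the role of the nibble theorems for economical covers~\cite{abkv}. Lemma~\ref{lem:glauber} is a standard comparison of Glauber dynamics, as in~\cite{rr}.

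\begin{table*}[ht]
\centering
\caption{Order of the number of tests for large $d$, with $\varepsilon>0$ and $K$ fixed.}
\begin{tabular}{|c|c|c|c|c|}
\hline
Items & List size & Earlier lower bound & \textbf{This work} & Upper bound\\
\hline
$d^{2+\varepsilon}\le N\le d^K$ & $\ell\le\frac{\ln d}{(\ln\ln d)^5}$ & $d^2/\ell$ & $d^2$ & $d^2$\\
\hline
$N\ge d^3$ & $\ell\le(\ln d)^{0.3}$ & $\frac{d^2\log N}{\ell\log d}$ & $\frac{d^2\log N}{\log d}$ & $d^2\min\left\{\frac{\log N}{\ell},\frac{\log^2N}{\log^2d}\right\}$\\
\hline
\end{tabular}
\label{tbl}
\end{table*}

\subsection{Outline}
Section~\ref{sec:pre} reduces both theorems to a covering problem and collects the tools. Section~\ref{sec:poly} proves the tight quadratic bound. Section~\ref{sec:all} proves the bound that grows with $N$. Section~\ref{sec:eval} derives consequences, and the last section states open problems.

\section{Preliminaries}
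\label{sec:pre}

We use the following notation.
\begin{itemize}
\item $[n]=\{1,\dots,n\}$. Items are $x,y\in[N]$, and rows are $a\in[t]$.
\item $C_x\subseteq[t]$ is the support of column $x$, and $C(S)=\bigcup_{x\in S}C_x$.
\item $\Lambda=\ln\ln d$, $\ p_0=1/(d\ln d)$ and $p_1=(\ln d)/d$.
\item $H$, $I$, $D(\cdot\|\cdot)$ and $\TV$ denote entropy, mutual information, relative entropy (all in nats) and total variation distance.
\item $c\le1/100$ is a small absolute constant. We always take $d$ large in terms of $c$ and $\varepsilon$, and $o(1)$ refers to $d\to\infty$. In the proofs, constants in $O(\cdot)$ depend on neither $c$ nor $\varepsilon$.
\end{itemize}

\subsection{List-disjunct matrices}

\begin{definition}
A binary matrix is $(d,\ell)$-list-disjunct if there are no disjoint sets $S,T$ of items with $|S|\le d$, $|T|=\ell$ and $C(T)\subseteq C(S)$. The least number of rows of such a matrix with $N$ columns is denoted by $t(d,\ell,N)$.
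\end{definition}

Equivalently, discarding every item that occurs in a negative test always leaves fewer than $\ell$ false positives. The case $\ell=1$ is $d$-disjunctness, and $t(d,\ell,N)$ does not increase with $\ell$.

\subsection{Reduced columns and the covering cost}
\label{sub:reduce}

Fix positive integers $k$ and $n\le\ln d$ with $nd^{2k}+d\le N/2$. Suppose that a matrix has at most $ckd^2$ rows. After adding zero rows, we may assume
\[
t=\lfloor ckd^2\rfloor,\qquad w:=10t/d\in[5ckd,\,10ckd].
\]
We prepare the matrix in three steps.
\begin{enumerate}
\item Start with $S_0=\emptyset$. While some column has more than $w$ rows outside $C(S_0)$, add its item to $S_0$. Then $|S_0|\le d/10$.
\item Call a set of rows \textit{rare} if at most $n$ columns contain it. At most $n(\mathrm{e}t/k)^k\le nd^{2k}$ columns contain a rare set of size at most $k$. Remove these items and those of $S_0$, and call the remaining set $V$. Then $|V|\ge N/2$.
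\item For $x\in V$, start with the set $C_x\setminus C(S_0)$. While some column $C_y$ with $y\ne x$ contains at least $nk$ of its rows, delete the rows of $C_y$ from it and record $y$. Let $R_x$ be the final set and $S_x$ the set of recorded items.
\end{enumerate}
For distinct $x,y\in V$ we obtain
\begin{equation}\label{eq:pack}
|R_x|\le w,\qquad |S_x|\le w/(nk),\qquad |R_x\cap R_y|<nk .
\end{equation}

Let $X=(x_1,\dots,x_n)\in V^n$. We also write $X$ for the set of its entries. It is \textit{admissible} if $x_j\notin S_{x_i}\cup\{x_i\}$ for all $i\ne j$. A \textit{cell} is a pair $(i,a)$ with $a\in R_{x_i}$; we call $i$ its index and $a$ its row. The \textit{covering cost} of a set $U$ of cells is
\[
F(U)=\min_{S\subseteq[N]\setminus X}\Big(|S|+\frac1k\,\big|\{(i,a)\in U: a\notin C(S)\}\big|\Big).
\]
The function $F$ is monotone and subadditive. Adding one cell raises it by at most $1/k$. Adding any set of cells whose rows lie in one column outside $X$ raises it by at most $1$.

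\begin{lemma}\label{lem:cover}
Let $X$ be admissible, let $K_0\subseteq[n]$ have at least $\ell$ elements, and let $U$ consist of all cells with index in $K_0$. If $F(U)\le d/2$, the matrix is not $(d,\ell)$-list-disjunct.
\end{lemma}
\begin{proof}
Take $S_0$, all the sets $S_{x_i}$, and a set attaining $F(U)$. For each $i\in K_0$, split the cells that are still uncovered into groups of at most $k$, using as few groups as possible. The rows of a group do not form a rare set, so they lie in a column outside $X$; add that column. The resulting set avoids $X$ and covers $C_{x_i}$ for all $i\in K_0$. Its size is at most $d/10+w/k+F(U)+n\le d$.
\end{proof}

\subsection{A stable distribution on the items}

\begin{lemma}\label{lem:stable}
Let $\Phi$ be a continuous function of nonnegative measures on a finite set $V$. Suppose it is continuously differentiable at positive measures, with all partial derivatives in $[0,\beta]$. For every $L>0$ there is a positive probability distribution $\nu$ on $V$ such that $\max_x\nu(x)\le \mathrm{e}^{L}/|V|$ and, for every distribution $\pi$ on $V$,
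\[
\Phi(\nu)+\langle\nabla\Phi(\nu),\pi-\nu\rangle-\Phi(\pi)\le\kappa D(\pi\|\nu),\qquad \kappa:=\beta/L .
\]
\end{lemma}
\begin{proof}
Let $u$ be uniform, and let $\nu$ minimize $\Phi(\pi)+\kappa D(\pi\|u)$ over all distributions $\pi$. Since $\Phi$ is Lipschitz and entropy has infinite slope at the boundary, $\nu$ is positive. The Lagrange condition gives $\nu(x)\propto\exp(-\partial_x\Phi(\nu)/\kappa)$, which proves the bound on $\nu(x)$. It also gives
\[
\kappa D(\pi\|u)-\kappa D(\nu\|u)=\kappa D(\pi\|\nu)-\langle\nabla\Phi(\nu),\pi-\nu\rangle .
\]
The inequality now follows from the minimality of $\nu$.
\end{proof}

For a measure $\pi$ on items, let $\pi_a=\pi\{y:a\in R_y\}$ and
\[
\Psi(\pi)=\sum_{a\in[t]}\varphi(\pi_a),\qquad\text{where}\quad \varphi(0)=0,\quad \varphi'(p)=\max\Big\{0,\ \ln\frac{2p_1+p_0}{p+p_0}\Big\}.
\]
The function $\varphi$ is concave, and $0\le\varphi'\le3\Lambda$. Put $b(p,p')=\varphi(p)+\varphi'(p)(p'-p)-\varphi(p')\ge0$. Then
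\begin{equation}\label{eq:breg}
b(p,p')\ge\frac{(p'-p)^2}{6(p+p'+p_0)}\qquad\text{whenever } p\le p_1 .
\end{equation}
Indeed, $-\varphi''(s)=1/(s+p_0)$ on $(0,2p_1)$, which gives the claim for $p'\le2p_1$. For $p'>2p_1$ it gives $b(p,p')\ge\int_p^{2p_1}(p'-s)\,ds/(3p_1)\ge(p'-p)/6$.

\subsection{Two probabilistic tools}

We use Hoeffding's inequality for $U$-statistics~\cite[Section 5a]{hoeffding}. Let $f$ be a symmetric $[0,1]$-valued function of $g$ variables, and take $m\ge g$ independent, identically distributed (i.i.d.) samples. The average of $f$ over all $g$-subsets of the samples is at most $\E f-\delta$ with probability at most $\exp(-2\delta^2\lfloor m/g\rfloor)$.

\begin{lemma}\label{lem:glauber}
Let $P=(a_1,\dots,a_k)$ be a random element of $R^k$, where $R$ is finite. Let $\delta_j$ be the expected total variation distance between the uniform law on $R$ and the law of $a_j$ given the other coordinates. Then $P$ can be coupled with a uniform element of $R^k$ so that their expected Hamming distance is at most $\sum_j\delta_j$.
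\end{lemma}
\begin{proof}
Given a coupling, choose $j$ uniformly. Resample coordinate $j$ of both vectors from their conditional laws, using a maximal coupling. This step preserves both marginals, so by averaging its iterates we obtain a stationary coupling. In that coupling, the vectors differ at $j$ with probability $\delta_j$.
\end{proof}

\section{A tight quadratic bound}
\label{sec:poly}

\begin{theorem}\label{thm:poly}
There is an absolute constant $c>0$ with the following property. For every $\varepsilon>0$ and all $d\ge d_0(\varepsilon)$, if $N\ge d^{2+\varepsilon}$ and $\ell\le\ln d/(\ln\ln d)^5$, then $t(d,\ell,N)>cd^2$.
\end{theorem}

Suppose that a matrix has at most $cd^2$ rows. Apply Section~\ref{sub:reduce} with $k=1$ and an even $n$ such that $2\ln d/\Lambda^5\le n\le3\ln d/\Lambda^5$. Then $\ell\le n/2$ and $(\ln d)^{n}=d^{o(1)}$. Apply Lemma~\ref{lem:stable} to $\Psi$, with $\beta=3\Lambda w$ and $L=(\varepsilon/2)\ln d$. We obtain $\nu$ with
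\[
\nu_{\max}:=\max_x\nu(x)\le2d^{-2-\varepsilon/2},\qquad \kappa=\frac{6\Lambda w}{\varepsilon\ln d}.
\]

Call a row $a$ \textit{regular} if $p_0\le\nu_a\le p_1$, and call a cell regular if its row is. Let $A^*$ be the set of regular rows. For $A\subseteq A^*$, put $\mu(A)=\sum_{a\in A}\nu_a\le w$. For $a\in A^*$, put $\err_a(\pi)=(\pi_a-\nu_a)^2/(\pi_a+\nu_a)$. Lemma~\ref{lem:stable} and \eqref{eq:breg} give
\begin{equation}\label{eq:err}
\sum_{a\in A^*}\err_a(\pi)\le12\kappa D(\pi\|\nu).
\end{equation}
Directly from the definition,
\begin{equation}\label{eq:facts}
\pi_a\le3\nu_a+3\err_a(\pi),\qquad\text{and}\qquad \pi_a<\nu_a/2\ \Longrightarrow\ \err_a(\pi)\ge\nu_a/6 .
\end{equation}

We draw the entries of $X$ independently from $\nu$. We first cover almost all regular cells fractionally, and then round this cover.

\subsection{A sampling rule}

A \textit{rule} is a pair $(A,\alpha)$ with $A\subseteq A^*$ and $\alpha\in\{1/w,\ \Lambda^2/w\}$. It defines weights
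\[
\omega(x,y)=1+\alpha\sum_{a\in A\cap R_x\cap R_y}\frac1{\nu_a}\quad(y\ne x),\qquad\omega(x,x)=1 .
\]
By \eqref{eq:pack}, $1\le\omega\le1+\alpha n/p_0\le(\ln d)^2$. For a tuple $G$ of at most $n$ items, define a distribution $\pi^G$ and a function $z^G$ by
\[
\pi^G(y)\propto\nu(y)\prod_{x\in G}\omega(x,y),\qquad z^G(x)=\sum_y\pi^G(y)\,\omega(x,y).
\]
Always $\pi^G\le(\ln d)^{2n}\nu$.

The rule is applied to an index set $J\subseteq[n]$ as follows. Draw $Y$ from $\pi^{(x_i)_{i\in J}}$. If $Y\in X$, output $E=\emptyset$. Otherwise each $i\in J$ independently puts at most one cell into $E$. It chooses $(i,a)$, for $a\in A\cap R_{x_i}\cap R_Y$, with probability $\alpha/(\nu_a\,\omega(x_i,Y))$.

Let $i\in J$, $a\in A\cap R_{x_i}$ and $G=(x_j)_{j\in J\setminus\{i\}}$. The factor $\omega(x_i,Y)$ cancels, and so
\[
\Pr[(i,a)\in E]=\frac{\alpha\,\pi^G\{y\notin X:a\in R_y\}}{\nu_a\,z^G(x_i)} .
\]
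We say that $G$ \textit{succeeds} for $(i,a)$ if $\pi^G_a\ge\nu_a/2$ and $z^G(x_i)\le5$. Since $\pi^G(X)\le d^{-2+o(1)}\le p_0/4$, success implies
\begin{equation}\label{eq:success}
\Pr[(i,a)\in E]\ge\alpha/20 .
\end{equation}

The next lemma says that $\pi^G$ has almost the same row marginals as $\nu$. It is essential that the error is proportional to $\mu(A)$, however small $A$ is.

\begin{lemma}\label{lem:marg}
For any rule $(A,\alpha)$ and a tuple $G$ of at most $n$ i.i.d.\ samples from $\nu$,
\[
\E\sum_{a\in A^*}\err_a(\pi^G)\le\sigma\mu(A),\qquad \sigma=O\Big(\frac{\alpha w}{\varepsilon\Lambda^3}\Big)=o(1).
\]
\end{lemma}
\begin{proof}
Let $M$ be the maximum of the left side over all lengths of $G$ up to $n$. The normalizing constant of $\pi^G$ is at least $1$. Also $\ln\omega\le(1+\ln\omega)(1-1/\omega)\le3\Lambda(1-1/\omega)$. Hence
\[
D(\pi^G\|\nu)\le3\Lambda\sum_{x\in G}\sum_y\pi^G(y)\Big(1-\frac1{\omega(x,y)}\Big).
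\]
Let $G'$ be $G$ with the entry $x$ removed. The inner sum equals
\[
\frac{z^{G'}(x)-1}{z^{G'}(x)}\le\alpha\sum_{a\in A\cap R_x}\frac{\pi^{G'}_a}{\nu_a}.
\]
The item $x$ is independent of $G'$, and $\Pr[a\in R_x]=\nu_a$. By \eqref{eq:facts}, the right side therefore has expectation at most $3\alpha(\mu(A)+M)$. Now \eqref{eq:err} gives $M\le108\,\kappa n\Lambda\alpha\,(\mu(A)+M)$. The coefficient is $O(\alpha w/(\varepsilon\Lambda^3))=o(1)$, and the lemma follows.
\end{proof}

\subsection{A fractional cover}

\begin{lemma}\label{lem:frac}
To each $X$ one can assign a set $K_0\subseteq[n]$, a set $U$ of regular cells, and a mixture of applications of rules with output $E$, so that the following hold.
\begin{enumerate}
\item $\Pr[v\in E]\ge1/(2\cdot10^4\,w)$ for every $v\in U$.
\item Over the choice of $X$, we have $|K_0|\ge n/2$ with probability $1-o(1)$.
\item The expected number of regular cells that have index in $K_0$ and lie outside $U$ is at most $8w$.
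\end{enumerate}
\end{lemma}
\begin{proof}
We use two levels of rules. The second level repairs the rows on which the first fails. Below, $B$ is a set of $n/2-1$ indices, and we also write $B$ for the tuple $(x_j)_{j\in B}$.

\textbf{First level:} Use the rule $(A^*,1/w)$, and let $A_0(B)=\{a\in A^*:\pi^B_a<\nu_a/2\}$. By Lemma~\ref{lem:marg} and \eqref{eq:facts},
\begin{equation}\label{eq:A0}
\E\,\mu(A_0(B))=O\big(w/(\varepsilon\Lambda^3)\big).
\end{equation}
For $i\notin B$, \eqref{eq:facts} also gives
\[
z^B(x_i)\le4+\frac3w\sum_{a\in A^*\cap R_{x_i}}\frac{\err_a(\pi^B)}{\nu_a}.
\]
The last term has expectation $o(1)$. Thus $z^B(x_i)\le5$ with probability $1-o(1)$.

\textbf{Second level:} Put $\alpha=\Lambda^2/w$ and $g=\lfloor n/(14\Lambda)\rfloor$. For $A\subseteq A^*$, consider the rule $(A,\alpha)$ and a fresh tuple $G$ of $g$ i.i.d.\ samples from $\nu$. Define
\[
A'=\big\{a\in A:\Pr_G[\pi^G_a<\nu_a/2]>1/10\big\}.
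\]
Call an item $x$ \textit{crowded} for $A$ if $\Pr_G[z^G(x)>5]>1/10$. Lemma~\ref{lem:marg} and \eqref{eq:facts} give $\mu(A')\le60\sigma\mu(A)\le\mu(A)/\mathrm{e}$. They also give $\E[z^G(x)-1]\le4\alpha\mu(A)$ for $x$ drawn from $\nu$. By Markov's inequality, the crowded items have $\nu$-measure at most $10\alpha\mu(A)$.

Define $A_{j+1}(B)=A_j(B)'$ for $0\le j<r:=\lceil\Lambda\rceil$. These sets depend only on the items indexed by $B$, and $\mu(A_r(B))\le w/\ln d\le w/n$.

For $i\notin B$, call $B$ \textit{good for $i$} if $z^B(x_i)\le5$ at the first level and $x_i$ is not crowded for any $A_j(B)$ with $j<r$. By \eqref{eq:A0}, the second condition fails with probability at most $16\alpha\,\E\,\mu(A_0(B))=O(1/(\varepsilon\Lambda))$. So $B$ is good for $i$ with probability $1-o(1)$. Let $K_0$ consist of the indices $i$ for which at least $3/4$ of the sets $B\not\ni i$ are good. Markov's inequality gives the second claim.

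\textbf{The cells that are served:} Let $(i,a)$ be a regular cell, and let $B$ be good for $i$. If $a\notin A_0(B)$, then $B$ succeeds for $(i,a)$ at the first level.

Suppose instead that $a\in A_j(B)\setminus A_{j+1}(B)$ with $j<r$. Condition on $x_i$ and on the items indexed by $B$. The other $n/2$ entries of $X$ are still i.i.d. Each $g$-subset of them succeeds for $(i,a)$ under the rule $(A_j(B),\alpha)$ with probability at least $4/5$. By Hoeffding's inequality, at least half of these subsets succeed, except with probability
\[
\exp\big(-0.18\lfloor n/(2g)\rfloor\big)\le\mathrm{e}^{-1.08\Lambda}\le1/n .
\]

Call a good $B$ \textit{useless} for $(i,a)$ if this exception occurs or if $a\in A_r(B)$. For fixed $i$ and $B$, the expected number of cells $(i,a)$ for which $B$ is useless is at most $w/n+\E\,\mu(A_r(B))\le2w/n$. Let $U$ consist of the regular cells $(i,a)$ with $i\in K_0$ for which at most $1/4$ of the sets $B\not\ni i$ are useless. Markov's inequality gives the third claim. For a cell in $U$, at least half of the sets $B$ are good and not useless. So at least a quarter of them work at one and the same level.

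\textbf{The mixture:} With probability $1/2$, apply $(A^*,1/w)$ to a uniform set of $n/2$ indices. Otherwise choose uniformly a set $B$, a number $j\in\{0,\dots,r-1\}$, and a set $J\subseteq[n]\setminus B$ of size $g+1$; then apply $(A_j(B),\alpha)$ to $J$.

By \eqref{eq:success}, a cell of $U$ that is served at the first level lies in $E$ with probability at least $\frac12\cdot\frac12\cdot\frac14\cdot\frac1{20w}$. A cell that is served at the second level lies in $E$ with probability at least
\[
\frac12\cdot\frac12\cdot\frac14\cdot\frac1r\cdot\frac{g+1}{n/2+1}\cdot\frac12\cdot\frac{\Lambda^2}{20w}\ge\frac1{2\cdot10^4\,w},
\]
since $r\le2\Lambda$ and $(g+1)/(n/2+1)\ge1/(14\Lambda)$. This proves the first claim.
\end{proof}

\subsection{Rounding without a logarithmic loss}

Sampling $E$ repeatedly would cover $U$ only at the cost of an extra factor $\ln n$. Instead, we bound the derivative of the covering cost of a random subset of $U$.

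\begin{lemma}\label{lem:round}
Let $k=1$ and $n\ge2$, and fix $X$ and a set $U$ of cells. Let $E$ be a random set of at most $n$ cells whose rows always lie in one column outside $X$. Suppose that $\Pr[v\in E]\ge1/m$ for all $v\in U$. Let $\zeta=\Pr[|E\cap E'|\ge2]$, where $E'$ is an independent copy of $E$. Then
\[
F(U)\le 2|U|/n+2m+m\sqrt{|U|\,n^{n+1}\zeta}.
\]
\end{lemma}
\begin{proof}
By deleting cells from $E$ at random, we may assume that $E\subseteq U$ and $\Pr[v\in E]=1/m$ for all $v\in U$. This does not increase $\zeta$. Order $U$, and let $E_{<v}$ be the part of $E$ that precedes $v$.

For $1/n\le\rho\le1/2$, let $Q$ contain each cell of $U$ independently with probability $\rho$, independently of $E$. Put $f(\rho)=\E F(Q)$ and $\partial_vF(Q)=F(Q\cup\{v\})-F(Q\setminus\{v\})\in[0,1]$. Then $f'(\rho)=\sum_v\E\,\partial_vF(Q)$. Adding the cells of $E$ one at a time gives
\begin{equation}\label{eq:tele}
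1\ge\E[F(Q\cup E)-F(Q)]=\frac{1-\rho}{m}\sum_{v\in U}\E\big[\partial_vF(Q\cup E_{<v})\mid v\in E\big].
\end{equation}

Given $v\in E$, the density of $Q\cup E_{<v}$ with respect to the law of $Q$ has second moment
\[
\E\big[\rho^{-|E_{<v}\cap E'_{<v}|}\mid v\in E\cap E'\big]\le1+n^n\zeta_v,
\]
where $\zeta_v=\Pr[|E\cap E'|\ge2\mid v\in E\cap E']$. So the two laws are within $\sqrt{n^n\zeta_v}$ in total variation. Since $\sum_v\zeta_v\le m^2n\zeta$, the Cauchy--Schwarz inequality and \eqref{eq:tele} give
\[
f'(\rho)\le2m+m\sqrt{|U|\,n^{n+1}\zeta}.
\]
Now $f(1/n)\le|U|/n$. At $\rho=1/2$, the sets $Q$ and $U\setminus Q$ have the same law, so $F(U)\le2f(1/2)$ by subadditivity. Integrating the bound on $f'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The tuple $X$ is admissible except with probability $n^2(w+1)\nu_{\max}=o(1)$. Take $K_0$, $U$ and $E$ from Lemma~\ref{lem:frac}.

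\textbf{The cells in $U$:} Given $X$, the item $Y$ behind $E$ has law at most $(\ln d)^{2n}\nu$. If $|E\cap E'|\ge2$, then $A^*\cap R_Y\cap R_{Y'}$ meets $R_{x_i}$ and $R_{x_j}$ for some $i\ne j$. Therefore, with $y,y'$ drawn independently from $\nu$,
\[
\E_X\zeta\le(\ln d)^{4n}n^2p_1^2\,\E|R_y\cap R_{y'}|^2\le(\ln d)^{4n}n^2p_1^2\,(n^2+\nu_{\max}w^2)=d^{-2+o(1)}.
\]
So $\zeta\le d^{-3/2}$ with probability $1-o(1)$. Since $|U|\le nw\le d^{1+o(1)}$, Lemma~\ref{lem:round} then gives $F(U)=O(w)$.

\textbf{The other cells:} The expected number of cells with $\nu_a<p_0$ is at most $ntp_0\le w$. For the cells with $\nu_a>p_1$, draw $\lfloor d/10\rfloor$ further items independently from $\nu$. They avoid $X$ with probability $1-o(1)$. In expectation, their columns miss at most $nw\exp(-\lfloor d/10\rfloor p_1)\le w$ of these cells. In expectation, at most $8w$ regular cells with index in $K_0$ lie outside $U$.

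By Markov's inequality, some admissible $X$ has $|K_0|\ge n/2\ge\ell$ and total covering cost at most $d/10+O(w)$ for the cells with index in $K_0$. Since $w\le10cd$, this is at most $d/2$ for a small absolute constant $c$. By Lemma~\ref{lem:cover}, the matrix is not $(d,\ell)$-list-disjunct.
\end{proof}

\section{A bound that grows with the number of items}
\label{sec:all}

For larger $N$, each covering column must take about $\ln N/\ln d$ new cells from every target. We now generate the targets from a hidden column, and show that the cells they share with it look like uniformly random cells.

\begin{theorem}\label{thm:all}
There are absolute constants $c'>0$ and $d_0$ such that, for $d\ge d_0$, $N\ge d^3$ and $\ell\le(\ln d)^{0.3}$,
\[
t(d,\ell,N)\ge c'\,\frac{d^2\ln N}{\ln d}.
\]
\end{theorem}
\begin{proof}
For $N<d^{20}$, this follows from Theorem~\ref{thm:poly}. Otherwise put $k=\lfloor\ln N/(20\ln d)\rfloor\ge1$ and $n=\lceil(\ln d)^{0.3}\rceil$. Suppose that a matrix has at most $ckd^2$ rows, and apply Section~\ref{sub:reduce}. We will find an admissible $X$ whose cells have total covering cost at most $d/2$. By Lemma~\ref{lem:cover}, this proves the theorem.

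By the pigeonhole principle, we may shrink $V$ so that $|V|\ge N^{0.9}$ and all the sets $R_x$ have the same size $r$. If $r\le w/n$, then $F\le w/k\le d/2$ for every $X$, and a uniformly random $X$ is admissible with probability $1-o(1)$. So assume $r>w/n$. In particular, $r\ge k$.

\textbf{The distribution:} For a distribution $\pi$ on $V$, draw $Y$ from $\pi$, and let $Z$ be a sequence of $k-1$ independent uniform rows of $R_Y$. Put $\Phi(\pi)=\E\,\Psi(\pi(\cdot\mid Z))$, and extend $\Phi$ homogeneously to measures. Writing $p_a=\pi(\cdot\mid Z)_a$, we have
\[
\partial_y\Phi=\E\Big[\sum_{a\in R_y}\varphi'(p_a)+\sum_{a\in[t]}\big(\varphi(p_a)-p_a\varphi'(p_a)\big)\ \Big|\ Y=y\Big]\in[0,6\Lambda w].
\]
Lemma~\ref{lem:stable} with $L=0.1\ln N$ gives $\nu$ with $\max_x\nu(x)\le N^{-0.8}$ and $\kappa\le3\Lambda w/(k\ln d)$.

Draw $Y$ from $\nu$. Independently for each $i\in[n]$, let $P_i$ be a sequence of $k$ independent uniform rows of $R_Y$, and draw $x_i$ from the conditional law of $Y$ given $P_i$. The rows of $P_i$ lie in $R_{x_i}\cap R_Y$. Given $x_i$, the sequence $P_i$ is uniform on $R_{x_i}^k$. Moreover,
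\begin{equation}\label{eq:guess}
\E\max_y\Pr[Y=y\mid P_i]\le N^{-0.8}(t/r)^k\le N^{-0.8}d^{2k}\le N^{-0.7},
\end{equation}
and the same bound holds for $Z$. Given $P_i$, the item $x_i$ is independent of $Y$ and of the other $x_j$. Hence $\Pr[Y\in X]\le nN^{-0.7}$, and $X$ is admissible except with probability $n^2(w+1)N^{-0.7}=o(1)$.

By \eqref{eq:pack} and \eqref{eq:guess},
\begin{equation}\label{eq:overlap}
\E|R_{x_i}\cap R_Y|\le2nk,\qquad \E\sum_a\Pr[a\in R_Y\mid Z]^2\le2nk .
\end{equation}
The second expectation is the mean overlap of two conditionally independent copies of $R_Y$ given $Z$.

\textbf{Random sets of cells:} For $h\ge0$ and independently for each $i$, form a set $Q_i^h\subseteq R_{x_i}$ in two steps. First include each row of $R_{x_i}$ with probability $1/n$. Then add $h$ independent uniform rows of $R_{x_i}$. Regard these sets as sets of cells, and put
\[
f(h)=\E F\Big(\bigcup_iQ^h_i\Big),\qquad Q_i^+=Q_i^h\cup P_i .
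\]
Then $f(0)\le r/k$. All rows of $P_1,\dots,P_n$ lie in $C_Y$, so
\begin{equation}\label{eq:plus}
\E F\Big(\bigcup_iQ_i^+\Big)\le f(h)+1+n\Pr[Y\in X]\le f(h)+2 .
\end{equation}
We will show that the left side is close to $f(h+k)$.

\textbf{Information about the hidden column:} We have $I(Y;P_i)\le k\ln(t/r)$. By Jensen's inequality and \eqref{eq:overlap},
\[
I(Y;P_i\mid x_i)\ge k\ln r-k\,\E\ln|R_{x_i}\cap R_Y|\ge k\ln\frac{r}{2nk}.
\]
Therefore
\[
I(Y;x_i)=I(Y;P_i)-I(Y;P_i\mid x_i)\le k\ln\frac{2nkt}{r^2}\le k\ln\frac{n^3}{25c}\le k\Lambda .
\]
Forcing $k$ given rows into $Q_i^0$ multiplies the probability of any outcome by at most $n^k$. By data processing, $I(Y;Q_i^+\mid x_i)\le k\ln n\le k\Lambda$.

Fix $i$, and let $W$ consist of all $x_j$ with $j\ne i$ and all $Q_j^+$ with $j<i$. The pairs $(x_j,Q_j^+)$ are conditionally independent given $Y$, so $I(Y;W)\le2nk\Lambda$.

\textbf{Stability:} Let $Z$ be $P_i$ with one coordinate removed. It is conditionally independent of $W$ given $Y$. Put $p_a=\Pr[a\in R_Y\mid Z]$ and $p_a'=\Pr[a\in R_Y\mid Z,W]$. Apply Lemma~\ref{lem:stable} to $\pi=\nu(\cdot\mid W)$ and average over $W$. The linear terms average to zero, and we obtain
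\[
\E\sum_ab(p_a,p_a')=\Phi(\nu)-\E\,\Phi(\nu(\cdot\mid W))\le\kappa I(Y;W)\le\frac{6n\Lambda^2w}{\ln d}.
\]
Let $\Delta=\E\sum_a|p'_a-p_a|$. For the rows with $p_a\le p_1$, use \eqref{eq:breg}, the Cauchy--Schwarz inequality, and $\sum_a(p_a+p_a'+p_0)\le3w$. For the other rows, use $\E[\,|p_a'-p_a|\mid Z]\le2p_a\le2p_a^2/p_1$ and \eqref{eq:overlap}. This gives
\begin{equation}\label{eq:Delta}
\Delta\le w\Lambda\sqrt{\frac{108\,n}{\ln d}}+\frac{4nkd}{\ln d}\le\frac wn,
\end{equation}
because $n^3\Lambda^2=o(\ln d)$ and $kd\le w/(5c)$.

Let $\xi$ be the removed coordinate, and let $\mathsf P$ be the law of $(Z,\xi,x_i,W)$. Let $\mathsf P'$ be the law obtained by redrawing $W$ from its conditional law given $Z$ alone. Under $\mathsf P$, the variables $x_i$ and $W$ are independent given $(Z,\xi)$. The row $\xi$ has conditional probabilities $p_a/r$ given $Z$ and $p'_a/r$ given $(Z,W)$. Hence $\TV(\mathsf P,\mathsf P')=\Delta/(2r)$.

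Under $\mathsf P'$, the row $\xi$ is uniform on $R_{x_i}$ given $(Z,x_i,W)$. So under $\mathsf P$, its conditional law is within $2\,\TV(\mathsf P,\mathsf P')=\Delta/r$ of uniform on average. This holds for each of the $k$ coordinates. By Lemma~\ref{lem:glauber}, given $(x_i,W)$, we can couple $P_i$ with a uniform element of $R_{x_i}^k$ so that the overall expected Hamming distance is at most $k\Delta/r$.

\textbf{Interpolation:} For $i=n,n-1,\dots,1$ in turn, replace $P_i$ by a fresh uniform element of $R_{x_i}^k$. Changing one row changes $F$ by at most $1/k$. So, by the coupling above, each replacement changes the expected cost by at most $\Delta/r$. After all replacements the expected cost is $f(h+k)$. Now \eqref{eq:plus} and \eqref{eq:Delta} give
\[
f(h+k)\le f(h)+2+n\Delta/r\le f(h)+3w/r .
\]
For $h=k\lceil r/k\rceil$, it follows that $f(h)\le r/k+(2r/k)(3w/r)\le7w/k$.

For this $h$, and given $X$, the set $Q_i^h$ is uniform among the subsets of $R_{x_i}$ of its size $s_i$. We have $\E s_i\ge r/2$. We also have $\operatorname{Var}s_i\le r$, because the indicators of the rows are negatively correlated. Choose $\tilde Q_i$ uniformly among the subsets of size $s_i$ whose union with $Q_i^h$ is as large as possible. By symmetry, $(\tilde Q_i)_i$ has the same law as $(Q_i^h)_i$ given $X$. The two sets together miss $\E\max\{r-2s_i,0\}\le2\sqrt r$ rows of $R_{x_i}$ on average.

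By subadditivity, the expected covering cost of all cells is at most $14w/k+2n\sqrt r/k\le15w/k$. So some admissible $X$ has cost at most $30w/k\le300cd$, which is at most $d/2$ for $c\le1/600$.
\end{proof}

\section{Evaluation of the bounds}
\label{sec:eval}

We compare the theorems with two known constructions. The Kautz--Singleton design is $d$-disjunct and has $O(K^2d^2)$ rows when $N\le d^K$~\cite{ks,bui}. Random designs give $t(d,\ell,N)=O(d^2\log N/\ell)$ for $\ell\le d$~\cite{dgv,cv}. Together with Theorem~\ref{thm:poly}, these facts locate the list size at which false positives begin to save tests.

\begin{cor}
Fix $\varepsilon>0$ and $K\ge2+\varepsilon$. Let $d\to\infty$ with $d^{2+\varepsilon}\le N\le d^K$. Then $t(d,\ell,N)=\Theta(d^2)$ if $\ell\le\ln d/(\ln\ln d)^5$, and $t(d,\ell,N)=o(d^2)$ if $\ell/\ln d\to\infty$.
\end{cor}

The obstruction does not depend on the decoder or on the type of error.

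\begin{cor}
Fix $\varepsilon>0$, let $d$ be sufficiently large, and let $N\ge d^{2+\varepsilon}$. Suppose that a fixed measurement matrix and a deterministic decoder misclassify at most $s\le\ln d/(3(\ln\ln d)^5)$ items for every set of at most $d$ defective items. Then the matrix has at least $cd^2/4$ rows, with $c$ as in Theorem~\ref{thm:poly}.
\end{cor}
\begin{proof}
Let $S$ and $T$ be disjoint, with $|S\cup T|\le d$ and $C(T)\subseteq C(S)$. The sets $S$ and $S\cup T$ produce the same outcomes, so $|T|\le2s$. Thus the matrix is $(d-2s-1,\,2s+1)$-list-disjunct, and Theorem~\ref{thm:poly} applies with $d-2s-1\ge d/2$ in place of $d$.
\end{proof}

Finally, let $R_\ell(d)=\limsup_{N\to\infty}\log_2N/t(d,\ell,N)$ be the rate of list-decoding superimposed codes. For fixed $\ell$ and $d\to\infty$, it was shown in~\cite{dvps} that $R_\ell(d)\le(2\ell+o(1))\log_2d/d^2$. Theorem~\ref{thm:all} replaces the factor $2\ell$ by an absolute constant.

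\begin{cor}
There is an absolute constant $C$ such that $R_\ell(d)\le C\log_2d/d^2$ for all sufficiently large $d$ and all $\ell\le(\ln d)^{0.3}$.
\end{cor}

These results are asymptotic. We have not optimized the constants, and the values of $d$ required by the proofs are far beyond the numerical examples in~\cite{bui}.

\section{Conclusion}

For large $d$ and $d^{2+\varepsilon}\le N\le d^{O(1)}$, no measurement matrix improves on the nonrandom Kautz--Singleton design by more than a constant factor, even if it may report up to $\ln d/(\ln\ln d)^5$ false positives. Random designs do better once the number of false positives is much larger than $\ln d$. For every $N\ge d^3$, the classical bound $\Omega(d^2\log N/\log d)$ remains valid for list sizes up to $(\ln d)^{0.3}$.

\textit{Open problems:} We do not know whether the factor $(\ln\ln d)^5$ can be removed from Theorem~\ref{thm:poly}, or whether Theorem~\ref{thm:all} holds for list sizes up to $(\ln d)^{1-o(1)}$. When $N$ is superpolynomial in $d$, our results leave the gap between the upper and lower bounds for $\ell=1$ unchanged.

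\end{document}
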